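# Sufficient counters in count-min sketches: a characterization of the Pitman-Yor process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric versions of the count-min sketch compute the posterior distribution of a token's frequency given the counter into which the token is hashed. Under uniform hashing, ignoring the other counters is known to lose nothing for the Dirichlet process (DP) prior, and to lose information for the Pitman-Yor process (PYP) prior. We ask when nothing is lost if both the prior and the random hash function are arbitrary. Under mild non-degeneracy conditions, we prove that the counter is sufficient for all range queries if and only if the stream and the hashed stream both induce Pitman-Yor partitions, possibly with different parameters. Sufficiency for point queries alone gives the same characterization if there are infinitely many buckets, or if the prior is a PYP. In all these cases we obtain the posterior distribution in closed form. Under uniform hashing, it follows that the DP is characterized among all discrete priors with infinitely many atoms, by range queries at one width or by point queries at infinitely many widths. By contrast, queries of bounded range at one width do not characterize it.

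## 1 Introduction

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) compresses a stream of tokens by hashing them into buckets and keeping one counter per bucket. A point query asks how often a given token has occurred, and a range query asks the same about several tokens. Cai et al. (2018) placed a Dirichlet process (DP) prior on the distribution of the tokens, and answered a point query through its posterior distribution given the token's counter. Dolera et al. (2023) derived this posterior rigorously, and extended it to the Pitman-Yor process (PYP) prior in order to model power-law streams. Their formula is much more complicated than the one for the DP. They traced the simplicity of the DP case to a restriction property and a "sufficientness" postulate, and knew of no other prior with both.

Conditioning on one counter is fully justified when the other counters carry no further information about the query. Beraha et al. (2024, Theorem 3) proved that the DP is the only prior with this property in a class of Poisson-Kingman priors containing the PYP. Their result, like the posterior formulas above, concerns buckets of equal measure. However, a sketch is produced jointly by a prior and a hash function, and the latter is chosen by the user. This suggests a question that, to our knowledge, has not been considered: *for which pairs of a prior and a hash function is the counter sufficient?*

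### 1.1 Our contributions

We answer this question without assuming a parametric form for either member of the pair. The counter is sufficient for all range queries exactly when the ties among the tokens and the ties among the hashed tokens both form Pitman-Yor partitions (Theorem 4). Point queries are enough for this conclusion if there are infinitely many buckets, or if the prior is a PYP (Theorem 5). This is a postulate for sketches in the spirit of Zabell (1997) and Bacallado et al. (2017), and it singles out the whole Pitman-Yor family. The corresponding posterior is a single sum (Theorem 3).

For uniform hashing, we remove the Poisson-Kingman assumption from the characterization of the DP, using range queries or infinitely many widths (Proposition 7). Some such strengthening is necessary: at any fixed width, there are priors other than the DP with exactly the DP's posterior for point queries (Proposition 8). We also show that, for a power-law stream, a sufficient counter requires either frequent collisions or polynomially growing memory (Proposition 9).

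Hashing acts on the partition of the stream as a coagulation. Coagulations that map one Pitman-Yor partition to another were discovered by Pitman (1999), Bertoin and Goldschmidt (2004) and Dong et al. (2006), and they supply our examples. See Ho et al. (2006) and James (2010, 2025) for extensions. These works start from specific laws and compute the reverse operation. We prove a converse, assuming only a conditional independence property of one bucket. Our main external tool is the deletion theorem of Gnedin et al. (2010).

### 1.2 Organization of the paper

Section 2 introduces the model and computes the posterior distribution for Pitman-Yor pairs. Section 3 states the characterizations and their consequences, and Section 4 discusses their scope. The posterior computation is given in the main text, and the remaining proofs are in the appendices.

## 2 The CMS under general random hashing

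### 2.1 The model and the sufficiency of a counter

#### 2.1.1 The prior and the hash function

The tokens $X_1,X_2,\ldots$ are conditionally i.i.d. from $P=\sum_{i\ge1}P_i\delta_{V_i}$, and a random measurable function $h$ maps each token to a bucket. We assume throughout:

- **H1)** The weights $P_i$ are all positive and sum to one, almost surely. The $V_i$ are i.i.d. from a non-atomic distribution $\nu$ on a standard Borel space, independently of the weights.
- **H2)** The function $h$ is independent of $P$ and of the tokens. The sequence $(h(V_i))_{i\ge1}$ takes at least three values almost surely, and $\Pr[h(V_1)=h(V_2)]>0$.

Some condition like H2) is needed, since sufficiency is automatic with two buckets or without collisions. The number of values taken by $(h(V_i))$ is the *number of buckets*. It may be infinite, as only non-zero counters need to be stored. *Uniform hashing of width $J$* means that there are $J$ buckets, each of $\nu$-measure $1/J$.

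Let $p$, $q$ and $r$ be the exchangeable partition probability functions (EPPFs) of the ties in $(X_i)$, $(h(V_i))$ and $(h(X_i))$, respectively. For an integer partition $\lambda$, we write $|\lambda|$ for its sum, $(\lambda,a)$ for $\lambda$ with a part $a$ appended, and $1^j$ for $j$ parts equal to one. Every EPPF obeys the addition rule
$$p(\lambda)=p(\lambda,1)+\sum_i p(\lambda+e_i),$$
where $\lambda+e_i$ increases the $i$-th part by one.

Let $\pi$ be a partition of $\{1,\ldots,n\}$ with block sizes $\lambda$, and let $\pi'$ merge its blocks in groups of $k_1,\ldots,k_b$ blocks. The distinct types are i.i.d. from $\nu$ independently of the ties among the tokens, so
$$\Pr[\text{the types induce }\pi,\ \text{the buckets induce }\pi']=p(\lambda)\,q(k_1,\ldots,k_b).\tag{1}$$

With $(a)_{(n)}$ denoting the rising factorial, the Pitman-Yor EPPF is
$$p_{\alpha,\theta}(\lambda_1,\ldots,\lambda_k)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{(|\lambda|-1)}}\prod_{i=1}^k(1-\alpha)_{(\lambda_i-1)}.$$
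For $0\le\alpha<1$ and $\theta>-\alpha$ it corresponds to the PYP, and $\alpha=0$ gives the DP. For $\alpha<0$ and $\theta=-J\alpha$ it corresponds to $J$ weights with a symmetric Dirichlet distribution (Pitman, 2006, Chapter 3).

#### 2.1.2 Sufficient counters

After $m$ tokens, the frequency of a token $x$ is $f_x=\sum_{i\le m}\mathbb 1\{X_i=x\}$. Let $C$ be the counter of the bucket of the new token $X_{m+1}$, and let $C^-$ be the multiset of the other non-zero counters.

We call the counter *$s$-sufficient* if the following holds for every $m$: given $C$, and given that $X_{m+1},\ldots,X_{m+s}$ fall in the same bucket, the vector $(f_{X_{m+1}},\ldots,f_{X_{m+s}})$ is independent of $C^-$. For $s=1$ this reads
$$\Pr[f_{X_{m+1}}=l\mid C,C^-]=\Pr[f_{X_{m+1}}=l\mid C].$$
The right-hand side is the posterior studied by Dolera et al. (2023). It is allowed to depend on $m$. On both sides, $h$ is integrated out.

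The *content* of the bucket is the integer partition formed by the multiplicities of the types in it, new tokens included.

**Lemma 1.** *The counter is $s$-sufficient for all $s$ if and only if, for every $m$, the content of the bucket of $X_{m+1}$ is independent of $C^-$ given $C$.*

Appendix A contains the proof.

### 2.2 The posterior distribution for Pitman-Yor pairs

We say that the prior and the hash function form a *Pitman-Yor pair* if $p=p_{\alpha,\theta}$ and $r=p_{\gamma,\eta}$ for some parameters.

We first find the function $q$ of such a pair algebraically. Fix $0\le\alpha<1$, $\theta>-\alpha$, $\gamma<1$ and $\eta>-1$. Put $u=(1-\alpha z)^{1/\alpha}$, or $u=e^{-z}$ if $\alpha=0$. Define polynomials $\psi_k(v)$, all divisible by $v$, through
$$\Psi(z,v)=v\,u^{1-\alpha}(1-v+vu)^{\gamma-1}=\sum_{k\ge0}\psi_{k+1}(v)\frac{z^k}{k!}.$$
Let $\Lambda$ be the linear functional with $\Lambda(v^j)=(\theta+1)_{(j-1)}/(\eta+1)_{(j-1)}$ for $j\ge1$. For $k=k_1+\cdots+k_b$, set
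$$q^*(k_1,\ldots,k_b)=\frac{\prod_{i=1}^{b-1}(\eta+i\gamma)}{\prod_{i=1}^{k-1}(\theta+i\alpha)}\,\Lambda(\psi_{k_1}\cdots\psi_{k_b}).\tag{2}$$
We do not assume that $q^*$ is non-negative. Finally, for $0\le l\le c\le m$, set
$$\varphi_m(l\mid c)=\binom cl\frac{(1-\alpha)_{(l)}}{(1-\gamma)_{(c)}}\sum_{i=0}^{c-l}\binom{c-l}{i}(\alpha-1)_{(c-l-i)}(1-\gamma)_{(i)}\frac{(\eta+m-c+i+1)_{(c-i)}}{(\theta+m-c+i+1)_{(c-i)}}.\tag{3}$$

**Lemma 2.** *The function $q^*$ obeys the addition rule, and $q^*(1)=1$. Moreover, let $\pi'$ be a partition of $\{1,\ldots,m+1\}$ with block sizes $c+1,n_2,\ldots,n_b$, where the first block contains $m+1$. Give each refinement of $\pi'$ the weight (1), computed with $p_{\alpha,\theta}$ and $q^*$. Then:*

*i) the total weight is $p_{\gamma,\eta}(c+1,n_2,\ldots,n_b)$;*

*ii) the refinements that induce a given partition $\tau$ of the first block have weight equal to this total times a factor depending only on $\tau$ and $m$;*

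*iii) these factors sum to $\varphi_m(l\mid c)$ over the $\tau$ in which $m+1$ lies in a block of size $l+1$.*

*Proof.* Since $\psi_1=v$, we have $q^*(1)=1$. Logarithmic differentiation gives
$$(1-\alpha z)\partial_z\Psi=(\alpha-\gamma v)\Psi-v(1-v)\partial_v\Psi,$$
so that $\psi_{k+1}=(k\alpha-\gamma v)\psi_k-v(1-v)\psi_k'$. With $F=\psi_{k_1}\cdots\psi_{k_b}$, the addition rule therefore reduces to
$$\Lambda\big(\eta vF-v(1-v)F'\big)=\theta\Lambda(F).$$
This holds for each monomial $v^j$, because $(\eta+j)\Lambda(v^{j+1})=(\theta+j)\Lambda(v^j)$.

A refinement inducing the partitions $\tau_1,\ldots,\tau_b$ on the blocks of $\pi'$ has weight
$$\frac{\prod_{i=1}^{b-1}(\eta+i\gamma)}{(\theta+1)_{(m)}}\,\Lambda\Big(\prod_{j=1}^b\omega(\tau_j)\Big),\qquad \omega(\tau)=\psi_{\#\tau}(v)\prod_{B\in\tau}(1-\alpha)_{(\#B-1)}.$$
Let $z(t)=\sum_{i\ge1}(1-\alpha)_{(i-1)}t^i/i!$, for which $u=1-t$. Consider the partitions of a set of size $c+1$ in which a marked element lies in a block of size $l+1$. By the exponential formula, the sum of $\omega$ over them is $\binom cl(1-\alpha)_{(l)}\chi_{c-l}$, where
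$$\sum_{j\ge0}\chi_j\frac{t^j}{j!}=\Psi(z(t),v)=v(1-t)^{1-\alpha}(1-vt)^{\gamma-1}.\tag{4}$$
Summing over $l$ multiplies (4) by $(1-t)^{\alpha-1}$. Hence the sum of $\omega$ over all partitions of a set of size $c+1$ is the monomial $(1-\gamma)_{(c)}v^{c+1}$.

Applying this to every block proves i). Applying it to every block but the first proves ii), with the factor
$$\frac{\Lambda(v^{m-c}\omega(\tau))}{(1-\gamma)_{(c)}\Lambda(v^{m+1})}.$$
Expanding (4) gives iii). ∎

**Theorem 3.** *For a Pitman-Yor pair, $q=q^*$, the counter is $s$-sufficient for all $s$, and*
$$\Pr[f_{X_{m+1}}=l\mid C=c,\,C^-]=\varphi_m(l\mid c).$$

*Proof.* By (1), $r(\lambda)$ equals $p(1^{|\lambda|})q(\lambda)$ plus terms in which $q$ is evaluated at partitions of smaller integers. Thus $p$ and $r$ determine $q$, and Lemma 2 i) gives $q=q^*$. The other claims follow from Lemma 2 ii), iii) and Lemma 1. ∎

In particular,
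$$\varphi_m(1\mid1)=\frac{(1-\alpha)(\eta+m)}{(1-\gamma)(\theta+m)}.\tag{5}$$
The posterior is therefore free of $m$ only if $\eta=\theta$. In that case Vandermonde's identity reduces (3) to the Beta-Binomial distribution with parameter $(c,1-\alpha,\alpha-\gamma)$.

Known coagulation identities give the following Pitman-Yor pairs for $\alpha>0$.

- For $0\le\gamma<\alpha$ and $\eta=\theta>-\gamma$, take $q=p_{\gamma/\alpha,\theta/\alpha}$ (Pitman, 1999, Theorem 12).
- For $\eta=\theta>0$ and $\gamma=-\theta/J$, the same formula gives $J$ buckets whose measures are Dirichlet with parameters $\theta/(\alpha J)$. The sketch is Dirichlet-Multinomial, and the posterior is Beta-Binomial with parameter $(c,1-\alpha,\alpha+\theta/J)$. The limit $\alpha\to0$ gives uniform hashing and the posterior of Cai et al. (2018).
- For $\gamma=\alpha$ and $\eta=\theta-1>-\alpha$, take one bucket whose measure is $\mathrm{Beta}((1-\alpha)/\alpha,(\eta+\alpha)/\alpha)$, and let $h$ be injective elsewhere (Dong et al., 2006, Theorem 3.1). Here the posterior depends on $m$.

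Composing such hash functions gives further pairs.

## 3 A "sufficientness" postulate for sketches

### 3.1 The characterization

Our main results are converses to Theorem 3.

**Theorem 4.** *Under H1) and H2), the counter is $s$-sufficient for all $s$ if and only if the prior and the hash function form a Pitman-Yor pair.*

**Theorem 5.** *Under H1) and H2), suppose either that there are infinitely many buckets almost surely, or that the prior is a PYP. Then the counter is $1$-sufficient if and only if the prior and the hash function form a Pitman-Yor pair.*

Theorem 5 is proved in Appendix C, and Theorem 4 in Appendix D. Both proofs start from a dichotomy, for which we need four random elements:

- $Z\in(0,1)$, the $P$-mass of the bucket of $X_{m+1}$;
- $Y=P(\{X_{m+1}\})/Z$;
- $I$, the ranked masses of the atoms in that bucket, divided by $Z$;
- $R$, the ranked masses of the other buckets, divided by $1-Z$.

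Their joint law does not depend on $m$.

**Lemma 6.** *If the counter is $1$-sufficient, then at least one of the following holds:*

*(I) $Y$ is independent of $(Z,R)$;*

*(II) $R$ is independent of $(Z,Y)$.*

*If the counter is $s$-sufficient for all $s$, the same is true with $I$ in place of $Y$.*

Appendix B contains the proof. We also use the following result (Gnedin et al., 2010, Theorem 3 and Corollary 5).

**Deletion theorem.** *Consider an exchangeable partition of $\mathbb N$ with at least three blocks of positive frequency, almost surely. Suppose that one of the following holds:*

- *the frequency of the block containing $1$ is independent of the ranked and renormalized frequencies of the other blocks;*
- *given that this block has $j$ elements in $\{1,\ldots,n\}$, the law of the partition of the other $n-j$ elements depends only on $n-j$.*

*Then the partition has a Pitman-Yor EPPF, or it is generated by a fixed finite number of equal frequencies.*

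### 3.2 Consequences for the CMS-DP and the CMS-PYP

The first consequence characterizes the sketch of Cai et al. (2018), the CMS-DP, among all priors satisfying H1).

**Proposition 7.** *Under H1) and uniform hashing, the following are equivalent:*

*i) the prior is a DP;*

*ii) for some width $J\ge3$, the counter is $s$-sufficient for all $s$;*

*iii) for infinitely many widths, the counter is $1$-sufficient.*

The next result shows that a bounded range in ii), or a single width in iii), is not enough. It also shows that the additional hypothesis of Theorem 5 cannot be dropped.

**Proposition 8.** *Fix $J\ge3$, $s\ge1$ and $\theta>0$. There is a prior satisfying H1), which is not a PYP, with the following property. Under uniform hashing of width $J$, for every $m$, the joint law of $h(X_1),\ldots,h(X_{m+s})$ and $f_{X_{m+1}},\ldots,f_{X_{m+s}}$ is the same as under the DP with mass $\theta$. In particular, the counter is $s'$-sufficient for all $s'\le s$.*

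Finally, we quantify the cost of sufficiency under a PYP prior.

**Proposition 9.** *Every Pitman-Yor pair satisfies*
$$\Pr[h(V_1)=h(V_2)]\ \ge\ \frac{\alpha-\gamma}{\theta+1+\alpha-\gamma}.$$

These propositions are proved in Appendices E, F and G. To interpret the last one, take a PYP prior with $\alpha>0$, and any hash function satisfying H2) with collision probability $\varepsilon<\alpha/(\theta+1+\alpha)$. If the counter is $1$-sufficient, Theorem 5 and Proposition 9 give
$$\gamma\ge\alpha-\frac{\varepsilon(\theta+1)}{1-\varepsilon}>0.$$
The number of non-zero counters then grows like $m^\gamma$, while the number of distinct tokens grows like $m^\alpha$ (Pitman, 2006, Theorem 3.8). Thus bounded memory, rare collisions and a sufficient counter are incompatible for such streams.

## 4 Discussion

Sufficiency of the counter is a joint property of the prior and the hash function. When both are free, it characterizes Pitman-Yor pairs. The special role of the DP arises because, among the priors in these pairs, it is the one that matches uniform hashing.

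Our results concern a single hash function, and posteriors that are conditional on the counters. In the examples with random bucket measures, conditioning also on those measures would in general give a different posterior. We do not claim that these examples are more accurate than uniform hashing, and Proposition 9 suggests caution in that respect. A given set of parameters is realized by some hash function exactly when (2) is non-negative, and we have not tried to describe that set more explicitly. Priors with finitely many atoms, and sketches with several hash functions, would require further arguments.

## Appendix A. Proof of Lemma 1

Fix the number $n$ of tokens in the bucket, new tokens included, and the number of tokens outside it. By exchangeability, the joint law of the content and $C^-$ is the same for every $s\le n$. Given both, the vector of frequencies is obtained by choosing at random which $s$ of the $n$ tokens are the new ones. This proves the "if" part.

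Conversely, let $\lambda=(\lambda_1,\ldots,\lambda_k)$ be a partition of $n$. Take $s=k$, and consider the event that the frequencies are $\lambda_1-1,\ldots,\lambda_k-1$. This event has positive probability given the content $\lambda$. If it occurs and the new tokens have distinct types, the content is $\lambda$.

If it occurs and some new tokens are tied, let $a$ be the largest $\lambda_i$ among the tied ones. The content then has all the parts of $\lambda$ that exceed $a$, and at least one further part exceeding $a$. It is therefore lexicographically larger than $\lambda$.

The matrix of probabilities of these events given the content is thus triangular and invertible. Their probabilities given $C^-$ do not depend on $C^-$, so neither does the law of the content. ∎

## Appendix B. Proof of Lemma 6

Write $p_w$ for the EPPF of sampling from fixed frequencies $w$. Let $G=Y^i$ and $H=p_R(\mu)$, and take $c\ge i$ and $d=m-c\ge|\mu|$.

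Given $(Z,Y,R)$ and $C=c$, the frequency $f_{X_{m+1}}$ is Binomial with parameter $(c,Y)$. Independently of it, $C^-$ lists the block sizes of a sample of size $d$ from $R$. Hence $G$ and $H$ have conditionally independent unbiased estimators, which are functions of $f_{X_{m+1}}$ and of $C^-$, respectively. Sufficiency then gives $\mathrm{Cov}(G,H\mid C=c)=0$.

Conditioning on $C=c$ tilts the law by $Z^c(1-Z)^d$. Denoting an independent copy by primes, we obtain
$$\mathbb E\big[(ZZ')^c\,((1-Z)(1-Z'))^d\,(G-G')(H-H')\big]=0\qquad(c\ge i,\ d\ge|\mu|).$$
Polynomials are dense in the continuous functions on $[0,1]^2$, and $0<Z<1$. Therefore $(G-G')(H-H')$ has conditional mean zero given the pair $(ZZ',(1-Z)(1-Z'))$.

This pair determines the unordered pair $\{Z,Z'\}$, and the conditional mean given $(Z,Z')$ is a symmetric function. Hence the latter mean also vanishes. Writing $\bar G,\bar H,\kappa$ for the conditional means and covariance of $G,H$ given $Z$, we get
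$$\kappa(Z)+\kappa(Z')+(\bar G(Z)-\bar G(Z'))(\bar H(Z)-\bar H(Z'))=0\quad\text{a.s.}$$

By continuity, this identity holds for any two points in the support of the law of $(\kappa,\bar G,\bar H)(Z)$. Taking the two points equal gives $\kappa=0$. Suppose that two points of the support have different values of $\bar G$. They have the same value of $\bar H$, and any third point differs in $\bar G$ from one of them, so it shares that value of $\bar H$. Thus $\bar G$ or $\bar H$ is constant.

The countably many functions $G$ and $H$ determine the laws of $Y$ and $R$, and their products determine the joint law. Since every $\kappa$ vanishes, $Y$ and $R$ are independent given $Z$. If every $\bar G$ is constant, we obtain (I). Otherwise every $\bar H$ is constant, and we obtain (II).

For the last assertion, take $G=p_I(\lambda)$ with $|\lambda|=i$. Given $(Z,I,R)$ and $C=c$, the content is that of a sample of size $c+1$ from $I$, independently of $C^-$. By Lemma 1, the same argument applies. ∎

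## Appendix C. Proof of Theorem 5

The "if" part is Theorem 3. For the converse, call $|\lambda|$ minus the number of parts the *excess* of $\lambda$. In (1), the excess of $\pi'$ is the sum of the excesses of the arguments of $p$ and $q$. We identify $p$ and $q$ on partitions of small excess, and then use induction. Steps 1 to 4 assume infinitely many buckets, and Step 5 treats the PYP prior.

**Step 1: identities in small excess.** Let $n=m+1$. Write $p_n(\lambda)$ for the value of $p$ at $\lambda$ padded with ones to total $n$, and put $p_n=p(1^n)$. Use the same notation for $q$ and $r$. The numbers $r_n=p_nq_n$ and $\sigma_n=r_n(2)/r_n$ are positive. For $\lambda$ and $\mu$ of excesses $d$ and $e$, define
$$w_n(\lambda;\mu)=\frac{p_n(\lambda)\,q_{n-d}(\mu)}{r_n\,\sigma_n\sigma_{n-1}\cdots\sigma_{n-d-e+1}}.$$
These normalized versions of (1) factorize:
$$w_n(\lambda;\mu)=w_n(\lambda;\emptyset)\,w_{n-d}(\emptyset;\mu).$$
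We abbreviate
$$a_n=w_n(2;\emptyset),\qquad T_n=w_n(3;\emptyset),\qquad D_n=w_n(2,2;\emptyset),$$
$$b_n=w_n(\emptyset;2),\qquad U_n=w_n(\emptyset;3),\qquad E_n=w_n(\emptyset;2,2),$$
and $M_n=w_n(2;2)=a_nb_{n-1}$. Here $a_n,b_n>0$ and $a_n+b_n=1$. By sufficiency,
$$a_n=\Pr[f_{X_n}=1\mid C=1]=\frac{\mathbb E[YZ(1-Z)^{n-2}]}{\mathbb E[Z(1-Z)^{n-2}]}.\tag{6}$$
Summing (1) over refinements gives
$$L_n:=\frac{r_n(3)}{r_n\sigma_n\sigma_{n-1}}=T_n+3M_n+U_n,\qquad S_n:=\frac{r_n(2,2)}{r_n\sigma_n\sigma_{n-1}}=D_n+2M_n+E_n.$$
Sufficiency for the bucket sizes $(2,2,1^{n-4})$ says that
$$D_n+M_n=a_nS_n,\qquad E_n+M_n=b_nS_n\qquad(n\ge4).\tag{7}$$

Now take the bucket sizes $(3,2,1^{n-5})$, with $n\ge5$, and put $\zeta_n=r_n(3,2)/(r_n(3)\sigma_{n-2})$. In a bucket of three tokens, the law of the point query determines the law of the partition into types. By sufficiency, that law is the same as for the bucket sizes $(3,1^{n-3})$. Considering a partition of this bucket into two types, and the partition into three types, we get
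$$D_nb_{n-2}+a_nE_{n-1}=\zeta_nM_n,\qquad a_nU_{n-1}+w_n(\emptyset;3,2)=\zeta_nU_n.$$
The bucket of two tokens contains two types with conditional probability $b_n$, so
$$T_nb_{n-2}+3a_nE_{n-1}+w_n(\emptyset;3,2)=b_n\zeta_nL_n.$$
Insert (7) in the first of these three equations, and subtract the second from the third. For $n\ge5$ this gives
$$\zeta_n=S_{n-1}+(S_n-1)\,b_{n-2}/b_{n-1},\tag{8}$$
$$T_nb_{n-2}+3a_nE_{n-1}-a_nU_{n-1}=\zeta_n(b_nL_n-U_n).\tag{9}$$

We next show that, under either alternative of Lemma 6, there are $0\le\gamma\le\alpha<1$, $\eta>-\gamma$ and $\theta>-1$ such that
$$\sigma_n=\frac{1-\gamma}{\eta+(n-1)\gamma},\qquad a_n=\frac{(1-\alpha)(\eta+n-1)}{(1-\gamma)(\theta+n-1)}\quad(n\ge2),\qquad S_n=1\quad(n\ge4).\tag{10}$$

**Step 2: alternative (I).** Here the posterior does not depend on $n$. Thus $a_n=a$, $b_n=b$ and $M_n=M=ab$. The ratios $T_n:M_n:U_n$ are constant, so $T_n=T$, $U_n=U$ and $L_n=L$.

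Two given tokens in a bucket have the same type with probability $\mathbb EY=a$. Hence $T=aL-M$ and $U=bL-2M$. By (7) and (8), equation (9) becomes
$$M(3S_{n-1}-1)=2M(S_n+S_{n-1}-1),$$
that is, $2S_n=S_{n-1}+1$.

For the bucket sizes $(4,1^{n-4})$ we have
$$\frac{\Pr[f_{X_n}=1\mid C=3]}{\Pr[f_{X_n}=2\mid C=3]}=\frac{w_n(2,2;2)+w_n(2;3)}{w_n(3;2)}=\frac{D_nb+aU}{Tb}.$$
The left-hand side is free of $n$. So $D_n$ is constant for $n\ge4$, and so is $S_n$ by (7). Consequently $S_n=1$.

The addition rule gives
$$r_{n-1}=r_n(1+(n-1)\sigma_n),\qquad r_{n-1}(2)=r_n(2)+r_n(3)+(n-3)r_n(2,2).\tag{11}$$
It follows that $1/\sigma_n-1/\sigma_{n-1}=L-2$ for $n\ge3$. Positivity forces $L\ge2$. We can therefore write $L-2=\gamma/(1-\gamma)$ and $1/\sigma_2=(\eta+\gamma)/(1-\gamma)$. Then (10) holds with $\theta=\eta$ and $1-\alpha=a(1-\gamma)$.

**Step 3: alternative (II).** There are infinitely many buckets, so the deletion theorem gives $r=p_{\gamma,\eta}$ with $0\le\gamma<1$. Thus $\sigma_n$ is as in (10), $S_n=\zeta_n=1$, $L_n=L=(2-\gamma)/(1-\gamma)$, and $Z$ is $\mathrm{Beta}(1-\gamma,\eta+\gamma)$. As in (6),
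$$\frac{T_n+M_n}{L}=\frac{\mathbb E[YZ^2(1-Z)^{n-3}]}{\mathbb E[Z^2(1-Z)^{n-3}]}.$$
Using $Z^2(1-Z)^{n-3}=Z(1-Z)^{n-3}-Z(1-Z)^{n-2}$, we obtain
$$T_n=La_n+\Delta_n-M_n,\qquad U_n=Lb_n-\Delta_n-2M_n,\qquad \Delta_n=\frac{(\eta+n-1)(a_{n-1}-a_n)}{1-\gamma}.$$
Substitute these expressions and $E_{n-1}=b_{n-1}-M_{n-1}$ in (9). Since $M_nb_{n-2}+a_nM_{n-1}=a_nb_{n-2}$, the result is
$$\Delta_na_{n-2}=a_n\big[\Delta_{n-1}-(L-1)(a_{n-2}-a_{n-1})\big].$$
Multiplying by $(1-\gamma)/(a_na_{n-1}a_{n-2})$ gives
$$\frac{\eta+n-1}{a_n}-2\,\frac{\eta+n-2}{a_{n-1}}+\frac{\eta+n-3}{a_{n-2}}=0\qquad(n\ge5).$$
Hence $(\eta+n-1)/a_n=A+Bn$ for $n\ge3$, with constants $A$ and $B$.

To include $n=2$, consider the function
$$z\mapsto\frac{(A+B(z+2))\,\mathbb E[YZ(1-Z)^z]-(\eta+1+z)\,\mathbb E[Z(1-Z)^z]}{1+z}.$$
It is bounded and analytic for $\mathrm{Re}\,z>0$, and by (6) it vanishes at every positive integer. These zeros violate the Blaschke condition, so the function is identically zero. Letting $z\downarrow0$, and using $Z<1$, gives the case $n=2$.

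Since $a_n<1$ for all $n$, we have $B\ge1$. Setting $1-\alpha=(1-\gamma)/B$ and $\theta=1+A/B$ proves (10), and $\theta>-1$ because $a_2>0$.

**Step 4: induction on the excess.** The addition rule gives $q_{n-1}=q_n(1+(n-1)b_n\sigma_n)$. Together with (10) and (11), this yields
$$\frac{p_n}{p_{n-1}}=\frac{1+(n-1)b_n\sigma_n}{1+(n-1)\sigma_n}=\frac{\theta+(n-1)\alpha}{\theta+n-1}.$$
In particular $\theta>-\alpha$, so Lemma 2 applies. We claim that $(p,q)=(p_{\alpha,\theta},q^*)$.

By Lemma 2 and (5), the second pair also satisfies (7), (10) and the addition rules. These relations determine both functions in excess at most two. Indeed, they determine $p_n$ and $q_n$ as just shown, then $p_n(2)$ and $q_n(2)$ through $a_n$ and $b_n$, then $p_n(2,2)$ and $q_n(2,2)$ through (7), and finally $p_n(3)$ and $q_n(3)$ through the addition rule.

For larger excess, fix a partition into buckets in which the new token's bucket has size $j$ and the other buckets have sizes $\mu$. Let $N_l(j,\mu)$ be the sum of (1) over the refinements in which the new token has frequency $l$. Both pairs satisfy
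$$N_l(j,\mu)\,N_1(j,\mu')=N_1(j,\mu)\,N_l(j,\mu')\qquad\text{if }|\mu|=|\mu'|,\tag{12}$$
the first by sufficiency and the second by Lemma 2. Suppose that the pairs agree in excess less than $d$, where $d\ge3$. A partition of excess $d$ is of one of three kinds.

*(a) It is $(j,\mu)$, where $j\ge3$ and $\mu$ has a part larger than one.* Take $\mu'=1^{|\mu|}$. Every $N_l(j,\mu')$ involves only excesses less than $d$. So does $N_1(j,\mu)$, because in each of its terms both $p$ and $q$ have arguments of positive excess. Moreover,
$$N_1(j,\mu')\ge p(2,1^{j+|\mu|-2})\,q(j-1,\mu')>0,$$
since collisions have positive probability and there are infinitely many buckets. By (12), the two pairs give the same $N_l(j,\mu)$ for every $l$.

Let $k$ be the number of parts of $(j,\mu)$. Up to terms involving only excesses less than $d$, the sum $N_{j-1}(j,\mu)$ equals $p(j,\mu)q(1^k)$, and the sum $N_0(j,\mu)$ equals $p(1^{j+|\mu|})q(j,\mu)$. Hence the pairs agree at $(j,\mu)$.

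*(b) It is $(d+1,1^i)$.* Use (a) and the addition rule at $(d,1^i)$.

*(c) It is $(2^d,1^i)$.* Use (a) and the addition rule at $(2^{d-1},1^{i+1})$.

This proves the claim, and Lemma 2 i) gives $r=p_{\gamma,\eta}$.

**Step 5: a PYP prior and any number of buckets.** Let $p=p_{\alpha,\theta}$. Under (II), the deletion theorem applies to $r$. Equal bucket masses are impossible, because $Z\ge P(\{X_{m+1}\})$ and the latter has a Beta distribution. Hence $r$ is Pitman-Yor.

Under (I), set $\eta=\theta$ and $\gamma=\alpha-(\theta+\alpha)q(2)$, so that $q^*(2)=q(2)$. For both $q$ and $q^*$, identity (12) now holds without the restriction $|\mu|=|\mu'|$, and we use it with $\mu'=\emptyset$. For $j=2$ it gives
$$p_n\,q_n(2)\,p(2)=p_n(2)\,q_{n-1}\,p(1,1)\,q(2).$$
Together with $q_{n-1}=q_n+(n-1)q_n(2)$, this shows that $q=q^*$ in excess at most one.

Suppose that they agree in excess less than $d$, where $d\ge2$. They agree at $(d+1)$, because $q(d+1)=q(d)-q(d,1)$. They then agree at every $(j,\mu)$ of excess $d$ with $j\ge3$, by (12) with $l=0$, as in (a). Here we use $N_1(j,\emptyset)>0$, which follows from $q(j-1)>0$. The argument in (c) covers the remaining partitions. Thus $q=q^*$ and $r=p_{\gamma,\theta}$. ∎

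## Appendix D. Proof of Theorem 4

We first give a criterion for the prior to be a PYP.

**Lemma 10.** *Assume H1). Suppose that there is a function $g$ such that $p(\lambda,2)=g(k)\,p(\lambda,1,1)$ for every $\lambda$ with $k\ge1$ parts. Then the prior is a PYP.*

*Proof.* We show by induction on $j$ that $p(\lambda,j)=g_j(k)\,p(\lambda,1^j)$ for some function $g_j$. The addition rules at $(\lambda,j)$ and $(\lambda,1^j)$ give
$$\begin{aligned}p(\lambda,j+1)&=g_j(k)\Big[p(\lambda,1^j)-\sum_{i\le k}p(\lambda+e_i,1^j)\Big]-g_j(k+1)\,p(\lambda,1^{j+1})\\&=\big[g_j(k)\,(1+j\,g(k+j-1))-g_j(k+1)\big]\,p(\lambda,1^{j+1}).\end{aligned}$$
Replacing the parts of $\mu$ by ones, one part at a time, shows that $p(j,\mu)/p(j,1^{|\mu|})$ does not depend on $j$. This is the second hypothesis of the deletion theorem. By H1), the cases with finitely many blocks are excluded. ∎

The "if" part of Theorem 4 is Theorem 3. For the converse, by Theorem 5 it is enough to verify the hypothesis of Lemma 10. We use Lemma 6 with $I$ in place of $Y$. Let $\lambda$ have sum $n$ and $k$ parts. By H1) and H2), all values of $p$ are positive, as are $q(k)$, $q(k,1)$ and $q(k,1,1)$.

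Suppose that $n$ given tokens form a bucket with content $\lambda$, and that two further tokens fall outside it. By (1), the odds that these two share a bucket are
$$\frac{p(\lambda,2)\,q(k,1)+p(\lambda,1,1)\,q(k,2)}{p(\lambda,1,1)\,q(k,1,1)}.\tag{13}$$
Under (II), these odds equal the constant $\mathbb E[p_R(2)]/\mathbb E[p_R(1,1)]$. The hypothesis of Lemma 10 follows.

Under (I), we have
$$p(\lambda)q(k)=\mathbb E[p_I(\lambda)]\,r(n),\qquad p(\lambda,1)q(k,1)=\mathbb E[p_I(\lambda)]\,r(n,1).$$
Therefore
$$p(\lambda,1)=\frac{B_k}{F_n}\,p(\lambda),\qquad\text{where }B_k=\frac{q(k)}{q(k,1)},\quad F_n=\frac{r(n)}{r(n,1)}.\tag{14}$$
The addition rules at $\lambda$ and $(\lambda,1)$ now give
$$p(\lambda,2)=\frac{\delta(n,k)}{B_{k+1}}\,p(\lambda,1,1),\qquad\delta(n,k)=(F_{n+1}-F_n)-(B_{k+1}-B_k).\tag{15}$$

We compute $p(\lambda,2,1)/p(\lambda,1,1)$ in two ways. Applying (14) to $(\lambda,2)$ gives $\delta(n,k)/F_{n+2}$. Applying (15) to $(\lambda,1)$ gives $\delta(n+1,k+1)/F_{n+2}$. These agree for all $1\le k\le n$, so the second differences of $(F_n)$ and of $(B_k)$ all equal one constant.

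If this constant were non-zero, the positive sequence $B_k$ would grow quadratically. Since $q(k+1)/q(k)=1-1/B_k>0$, we would have $\lim_kq(k)>0$. Then all types would share one bucket with positive probability, contradicting H2). Hence $\delta$ is constant, and (15) is the hypothesis of Lemma 10. ∎

## Appendix E. Proof of Proposition 7

Under uniform hashing, the bucket masses of a DP are symmetric Dirichlet. Thus i) implies ii) and iii), by Theorem 3. For the converses, note that a PYP has
$$\frac{p(\lambda,2)}{p(\lambda,1,1)}=\frac{1-\alpha}{\theta+(k+1)\alpha}\tag{16}$$
when $\lambda$ has $k$ parts.

Assume ii). The prior is a PYP by Theorem 4, and by Lemma 1 the odds (13) depend on $\lambda$ only through $|\lambda|$. Under uniform hashing, the ratios $q(k,1):q(k,2):q(k,1,1)$ do not depend on $k$. So (16) takes the same value for $\lambda=(2)$ and $\lambda=(1,1)$, which gives $\alpha=0$.

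Assume iii), and let $J\to\infty$ along the given widths. By (1), $r\to p$ pointwise and, in the notation of Appendix C,
$$\frac{J\,N_0(2,\lambda)}{N_1(2,\lambda)}\to\rho(\lambda):=\frac{p(\lambda,1,1)}{p(\lambda,2)}.$$
By (12), $\rho(\lambda)$ depends only on $|\lambda|$. If alternative (I) holds for infinitely many of the widths, then $\rho$ is constant.

Otherwise the deletion theorem applies to $r$ for all large widths in the sequence. Then $r(\lambda,1,1)/r(\lambda,2)$ depends only on the number of parts of $\lambda$, and so does its limit $\rho(\lambda)$. Comparing $\lambda$ with the one-part partitions $(|\lambda|)$ and $(1)$ shows again that $\rho$ is constant. Lemma 10 and (16) give i). ∎

## Appendix F. Proof of Proposition 8

Different random partitions can induce the same random colouring; see Steif and Tykesson (2019) and Björnberg et al. (2020). We need a version of this phenomenon that also preserves the answers to the queries.

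Let $\delta=1/(4(s+1)(J+1))$. Draw $s+1$ groups of $J+1$ masses, all i.i.d. uniform on $(\delta,2\delta)$. Their sum is at most $1/2$. Split the remaining mass in proportion to an independent sequence of DP weights with mass $\theta$. For a tuple $\boldsymbol\pi=(\pi_1,\ldots,\pi_{s+1})$ of partitions of $\{1,\ldots,J+1\}$, merge the masses of group $g$ according to $\pi_g$. Let $Q_{\boldsymbol\pi}$ be the law of the resulting ranked weights, and let $Q$ be the law of the ranked DP weights.

If $\boldsymbol\pi$ has $k$ blocks in total, the $k$ merged masses have a bounded joint density and sum to at most $1/2$. On that region, the density of the first $k$ stick-breaking weights of the DP is bounded below. In both constructions, the renormalized remaining weights are independent of these $k$ masses and have law $Q$. Hence $Q_{\boldsymbol\pi}$ has a bounded density with respect to $Q$.

Let $\operatorname{mob}(\pi)=\prod_{B\in\pi}(-1)^{\#B-1}(\#B-1)!$ be the Möbius function of the partition lattice, and define the signed measure
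$$\Xi=\sum_{\boldsymbol\pi}\Big(\prod_{g=1}^{s+1}\operatorname{mob}(\pi_g)\,J^{\#\pi_g}\Big)Q_{\boldsymbol\pi}.$$

Generate the tokens from the unmerged masses, and condition on these masses and on which one each token chooses. At least one group is chosen by none of the $s$ new tokens; let $g$ be the first. The variables in the proposition depend on $\pi_g$ only through the map $\phi:\{1,\ldots,J+1\}\to\{1,\ldots,J\}$ that assigns the masses of this group to buckets.

Given $\pi_g$, a map $\phi$ has probability $J^{-\#\pi_g}$ if it is constant on the blocks of $\pi_g$, and zero otherwise. Its total signed weight is therefore the sum of $\operatorname{mob}(\pi)$ over the $\pi$ that refine the level sets of $\phi$. This sum is zero, because $\phi$ is not injective. Thus the probability of any event in the proposition integrates to zero against $\Xi$. In particular, $\Xi$ has total mass zero.

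For small $\epsilon>0$, the measure $Q+\epsilon\Xi$ is therefore a prior that satisfies H1) and gives the required joint law. To see that it differs from $Q$, consider the event that all weights are at most $2\delta$. This event has positive $Q_{\boldsymbol\pi}$-probability if nothing is merged, and zero probability otherwise. Hence $\Xi\ne0$.

Finally, $Q+\epsilon\Xi$ is absolutely continuous with respect to $Q$. The number of distinct tokens is thus almost surely asymptotic to $\theta\log m$, which excludes every other PYP. ∎

## Appendix G. Proof of Proposition 9

Tokens of the same type share a bucket, so $r(n)\ge p(n)$. As $n\to\infty$, these probabilities are of order $n^{-\eta-\gamma}$ and $n^{-\theta-\alpha}$. Hence $\eta+\gamma\le\theta+\alpha$. The function $y\mapsto y/(y+1-\gamma)$ is increasing, and $r(1,1)=p(1,1)q(1,1)$. Therefore
$$q(1,1)=\frac{\eta+\gamma}{\eta+1}\cdot\frac{\theta+1}{\theta+\alpha}\le\frac{\theta+1}{\theta+1+\alpha-\gamma}.$$
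The collision probability is $1-q(1,1)$. ∎
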